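# Sharp Depth Limits for Node-level Invariant Learning with Nonlinear GNNs on Equitable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-environment Intra-class Alignment (CIA) comes with a guarantee that it removes spurious features from a linear GNN, however deep. We determine how far such a guarantee extends to nonlinear GNNs. We study two-class, $d$-regular graphs of large girth that are *equitable*: every node has $h$ more same-class than different-class neighbors. The spurious feature is Gaussian, with a label correlation determined by $h$ and an arbitrary shift in each environment. The best depth-$L$ GNN that reads only this feature has error $\exp(-\Theta(\gamma^L))$, where $\gamma\in[\sqrt{d-1},d-1]$ solves $(\gamma+1)(\gamma^2-d+1)=|h|\gamma(\gamma-1)$. For $N$ training nodes and classes of at most $e^{\sqrt N}$ networks, we obtain two thresholds, each sharp up to an additive constant. CIA is safe up to depth $\log_{d-1}\ln N$. Restricting it to one input feature at a time extends this to $\log_\gamma\ln N$. Beyond that depth, if the causal rule may be nonlinear, no learner can identify the causal feature in the worst case, even with environment labels and any number of environments.

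## 1 Introduction

Node-level out-of-distribution (OOD) generalization requires a GNN to ignore features whose relation to the label can change. The paper *Improved Invariant Learning for Node-level Out-of-distribution Generalization on Graphs* (cited as IIL; see also Wang et al., 2024) argues that IRM (Arjovsky et al., 2020) and VREx (Krueger et al., 2021) fail at this once the GNN is deeper than the causal pattern. Its remedy is CIA, which aligns same-class representations (Mahajan et al., 2021), together with a localized variant, LoRe-CIA. Proposition 3.4 of IIL states that CIA removes the spurious feature, with no upper limit on depth.

The reason is that the causal pattern is constant within a class, while the spurious feature carries noise that a linear GNN cannot cancel exactly. The GNNs used in practice are nonlinear. They can treat the labels of a neighborhood as an error-correcting code and remove the noise. We ask at what depth this becomes possible, and whether a better objective could postpone it.

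Our contributions are the following, for the two-class equitable Gaussian model of Section 3.1.

1. We locate the depth limit of CIA at $\log_{d-1}\ln N\pm O(1)$, for classes of at most $e^{\sqrt N}$ networks and bounded test shifts. The positive half holds on every graph of maximum degree $d$ (Sections 3.2 and 3.3).

2. We determine how accurately a GNN can recover the labels from the spurious feature. The optimal error is doubly exponentially small in the depth, with an explicit base $\gamma$. This holds even when adjacent labels are uncorrelated (Section 4.1).

3. We show that no learner can identify the causal feature beyond depth $\log_\gamma\ln N+O(1)$ when nonlinear causal rules are allowed. For classes of the size above, a variant of CIA matches this bound. So the admissible depth can be improved by the asymptotic factor $\ln(d-1)/\ln\gamma\le2$, and no further (Section 4.2).

## 2 Problem Formulation

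The training graph has $N$ nodes and is a disjoint union of environments $e$, with adjacency matrices $A^e$. Each node has a label $Y_v\in\{\pm1\}$ and two scalar features, collected in vectors $X_1$ and $X_2$.

A *depth-$L$ GNN* runs $L$ rounds of message passing and outputs a value in $\{\pm1\}$ at each node. Messages may depend on both endpoint states, aggregation is permutation invariant, and all maps are arbitrary measurable functions. There are no node identifiers. Every class of networks is fixed before the feature noise is drawn. The *error* of a network is its fraction of misclassified nodes.

As in the theory of IIL, the representation is the network's output and the risk is the squared loss. The CIA loss is the average of $(f_u-f_v)^2$ over same-class pairs from different environments. CIA minimizes the risk among the minimizers of this loss.

**Remark.** Suppose some network in the class outputs $Y$. It has zero risk and zero CIA loss, so the CIA solutions are exactly the networks with no training error. The same holds for LoRe-CIA with any nonnegative pair weights. It also holds for the risk plus any nonnegative multiple of the CIA, IRMv1 or VREx penalty. Section 3 therefore applies to all of these objectives.

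## 3 The Depth Limit of CIA

### 3.1 Theoretical Model Setup

Fix $d\ge3$ and write $q=d-1$. Fix a nonempty set of homophily levels $H\subseteq\{-d,-d+2,\dots,d-2\}$ and nonzero reals $\alpha=(\alpha_h)_{h\in H}$.

**Assumption 3.1.** *(Equitable environments) Each environment $e$ is a $d$-regular graph of girth greater than $2L+1$. For some $h=h_e\in H$ and $\mu^e\in\mathbb R$,*

$$A^eY^e=hY^e,\qquad X_2^e=\alpha_hY^e+\mu^e\mathbf 1+n^e. \tag{1}$$

*The noise coordinates are independent standard Gaussians, independent of $X_1$.*

The number of environments and the shifts $\mu^e$ are unrestricted. Since $h\ne d$, summing the first equation shows that the classes are balanced. Such graphs exist with $d^{O(L)}$ nodes (Appendix A.1).

Write $P_Y$ for the law of $X_2$ on the whole training graph. The labeling $-Y$ is also equitable, and $P_{-Y}$ is the law with the spurious correlation *reversed*.

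**Remark.**

1. IIL generates data by $Y=\tilde A^kX_1+n_1$ and $X_2=\tilde A^mY+n_2+\epsilon^e$, where here $\tilde A=(A+I)/(d+1)$. Let $h\neq-1$ and $\rho=(h+1)/(d+1)$. Taking $X_1=\rho^{-k}Y$, $n_1=0$ and $\epsilon^e=\mu^e\mathbf 1$ gives (1) with $\alpha_h=\rho^m$. The stability assumption of IIL, that $\tilde A^kX_1$ is constant on each class, then holds exactly.

2. Equitability arises from that assumption. On a regular graph with balanced classes, if $X_1$ is a nonzero multiple of $Y$, then $\tilde AX_1$ is constant on classes if and only if $AY=hY$ for some $h$.

3. The spurious correlation may change in both size and sign across training environments, provided the homophily changes with it.

### 3.2 Failure Case of CIA

**Proposition 3.2.** *(A deep CIA solution can fail completely) Suppose Assumption 3.1 holds and $\tilde A^kX_1=Y$. There is $C=C(d,H,\alpha,k)$ with the following property. If $L\ge\log_q\ln N+C$, some depth-$L$ GNN has no training error with probability at least $1-1/N$, yet has expected error at least $1-N^{-2}$ when $X_2$ is redrawn from $P_{-Y}$.*

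The proof is in Appendix A.2. The network measures the spurious correlation in its receptive field, and negates the causal prediction if the sign is unfamiliar. This adapts the switching predictor of Rosenfeld et al. (2021), with neighborhood size in place of feature dimension.

### 3.3 Successful Case of CIA

**Proposition 3.3.** *(Shallow CIA solutions are robust) Consider any graph of maximum degree at most $d$ with $N\ge N_0(d)$ nodes, any fixed $Y$ and $X_1$, and $X_2\sim\mathcal N(\nu,I)$. Let $\mathcal F$ be a class of at most $e^{\sqrt N}$ depth-$L$ GNNs, one of which always outputs $Y$. Let $B\ge1$, and suppose $q^L\le(\ln N)/(24B^2)$.*

*Then, with probability at least $1-1/N$, every CIA solution has expected error at most $N^{-1/16}$ whenever $X_2$ is redrawn from $\mathcal N(\nu',I)$ with $\|\nu'-\nu\|_\infty\le B$.*

The proof is in Appendix A.3. Reversal is a shift with $B=\max(1,2\max_h|\alpha_h|)$, so the two propositions match up to an additive constant in $L$.

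## 4 The Depth Limit of Every Learner

The network of Proposition 3.2 needs both features, so a learner could exclude it by architecture. A limit on all learners requires the spurious feature to imitate a causal one unaided.

### 4.1 Recovering the Labels from the Spurious Feature

Let $\gamma_h$ be the solution in $[\sqrt q,q]$ of

$$(\gamma+1)(\gamma^2-q)=|h|\,\gamma(\gamma-1). \tag{2}$$

Equivalently, $|h|=\gamma+q/\gamma-2(q-\gamma)/(\gamma-1)$. The right side increases from $0$ to $d$ on this interval. Hence $\gamma_h$ exists, is unique, and increases with $|h|$.

**Theorem 4.1.** *(Optimal error from the spurious feature) Under Assumption 3.1:*

*(a) Every depth-$L$ GNN that reads only $X_2$ has expected error at least*

$$\tfrac14\exp\left(-6d\,\alpha_h^2\,\gamma_h^L\right)$$

*in every environment of level $h$.*

*(b) There is $L_0=L_0(d,H,\alpha)$ such that for each $L\ge L_0$, a single depth-$L$ GNN $F_L$ that reads only $X_2$ satisfies*

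$$\Pr[F_L(X_2)_v\ne Y_v]\le\exp\left(-\gamma_h^{L-L_0}\right)$$

*at every node of every environment of every level $h\in H$. The network depends only on $d,H,\alpha$ and $L$.*

The proof is in Appendices A.4 to A.6. The idea is that one label cannot change alone. To keep the graph equitable, other labels must change, and these force further changes. We show that the cheapest such cascade grows by exactly the factor $\gamma_h$ per hop. No network can reliably tell apart two labelings that are too close, which gives (a).

For (b), a constant number of layers produces rough label estimates that do not depend on $\mu^e$. The remaining layers find the equitable labeling closest to these estimates. They fail only if at least half of the estimates on the boundary of some cascade are wrong.

**Remark.** Since $-Y$ is equitable, $F_L$ outputs $-Y$ under reversal with the same high probability. A purely structural shift can be as harmful. For an unseen level $h'\notin H$ with coefficient $\alpha_{h'}\neq0$, apply (b) to $H\cup\{h'\}$ with the coefficient $-\alpha_{h'}$. The resulting network is almost always right at the training levels and almost always wrong at level $h'$.

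### 4.2 One-feature CIA Attains the Optimal Depth

Now the learner does not know which feature is causal. Fix graphs, labels and shifts as in Assumption 3.1, a known class $\mathcal G$ of depth-$L$ GNNs with one scalar input, and $\delta\in[0,1/3]$. A *world with causal index* $j\in\{1,2\}$ is a law for $(X_1,X_2)$ such that:

- $X_{3-j}\sim P_Y$, independently of $X_j$;
- some *causal rule* $g\in\mathcal G$ almost surely satisfies $g(X_j)=Y$ at all but at most $\delta N$ nodes.

For $\delta=0$, the second condition is the stability assumption of IIL with $g$ in place of $\tilde A^k$. A *reversed test* is a fresh sample on the same graphs with labels $Y'\in\{Y,-Y\}$. In it, the same rule recovers $Y'$ from $X_j$ up to $\delta N$ errors, and $X_{3-j}\sim P_{-Y'}$.

*One-feature CIA* returns a pair $(j,g)$ for which $g(X_j)$ has the fewest training errors. For $\delta=0$ this is CIA over networks that read a single feature. Put

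$$M=\min\{N,1/\delta\},\qquad\gamma=\min_{h\in H}\gamma_h,$$

with $M=N$ when $\delta=0$.

**Theorem 4.2.** *(Sharp threshold for identification) There is $C=C(d,H,\alpha)$ such that the following hold.*

*(a) Suppose $0\le L\le\log_\gamma\ln M-C$ and $|\mathcal G|\le e^{\sqrt N}$. Suppose also that at least $N/(2d)$ nodes lie in environments with $\gamma_h=\gamma$. Then in every world, one-feature CIA finds the causal index with probability at least $1-1/N$.*

*(b) Suppose $L\ge\log_\gamma\ln M+C$ and $F_L\in\mathcal G$. Then there are two worlds such that every learner names the wrong index with probability at least $1/2-1/M$ in one of them. Every learner also has expected error at least $1/2-2/M$ on a reversed test of one of them. This holds even if the learner knows the environment labels, $\alpha$ and every $\mu^e$.*

The proof is in Appendix A.7. Part (b) already holds for the one-element class $\{F_L\}$, so it is not caused by overfitting. For fixed $\delta>0$, its threshold stays bounded as $N\to\infty$. The causal rule in both worlds is nonlinear, so there is no conflict with a guarantee for linear GNNs.

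Table 1: The base $\gamma_h$ for $d=10$, and the asymptotic factor by which the depth limit of CIA can be improved when $H=\{h\}$ and $\delta=0$.

| $\lvert h\rvert$ | 0 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $\gamma_h$ | 3 | 3.62 | 4.54 | 5.79 | 7.31 | 9 |
| $\ln q/\ln\gamma_h$ | 2 | 1.71 | 1.45 | 1.25 | 1.10 | 1 |

## 5 Related Work

### 5.1 Limits of Invariant Learning

IIL and Wang et al. (2024) analyze CIA for a linear GNN. The latter also give a PAC-Bayes bound for one aggregation step followed by an MLP. Neither gives a depth limit for nonlinear message passing. Rosenfeld et al. (2021) show that nonlinear IRM can fail on independent samples. Chen et al. (2023) prove graph-level impossibility results without environment labels. Exchanging the roles of two features, as in Theorem 4.2(b), is a standard device in such arguments. Our contribution is the depth at which the exchange becomes possible despite environment labels. Zhou et al. (2026) study conditional computational barriers, whereas our bound is statistical and unconditional.

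### 5.2 Message Passing on Sparse and Equitable Graphs

In the sparse contextual block model, Baranwal (2026) proves a positive error floor for all local classifiers, and a Kesten–Stigum dichotomy in depth for a particular classifier. Theorem 4.1 shows that equitable labels give no floor, and that the decay is doubly exponential on both sides of the spectral threshold $h^2=4q$. Brito et al. (2016) recover planted equitable partitions without features when $h>2\sqrt q$, using a spectral step and $O(\log N)$ majority rounds. Messages that carry the labels of both ends of an edge appear in Bandeira et al. (2021).

Min-sum decoding, union bounds over subtrees and doubly exponential error decay come from coding theory (Gallager, 1963; Wiberg, 1996; Arora et al., 2009). The distance between equitable partitions is studied through supports of eigenfunctions (Sotnikova & Valyuzhenich, 2021; Potapov, 2026). On a tree, the standard bound from sums over spheres gives a growth rate equal to the largest modulus of a root of $x^2-hx+q$. Lemma A.2 gives the exact rate, which is strictly larger for $0<|h|<d$. We are not aware of an earlier determination of it.

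## 6 Conclusion

On equitable graphs, noise in a spurious feature stops protecting a nonlinear GNN at depth of order $\log\log N$. We found the leading constant both for CIA and for the best possible learner.

The additive constants are not optimized and may be large. The results concern what the data identify, and do not say which solution gradient descent finds. The negative results use exact equitability and a spurious correlation determined by homophily. The corresponding rates for more classes and for approximately equitable labels remain open.

## A Proofs

### A.1 Preliminaries

**Existence of environments.** For every $g\ge3$ there is a $d$-regular graph of girth at least $g$ with $d^{O(g)}$ nodes (Erdős & Sachs, 1963). Its bipartite double cover splits into $d$ perfect matchings. Take two copies of the cover, labeled $+1$ and $-1$, and reroute $(d-h)/2$ of the matchings to run between the copies. The result satisfies $AY=hY$. It covers the original graph, so its girth is at least $g$.

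**Edge messages.** Our networks use messages $m^i_{u\to p}$. The message $m^0_{u\to p}$ depends on the input at $u$. The message $m^{i+1}_{u\to p}$ depends on that input and on the multiset $\{m^i_{w\to u}:w\ne p\}$.

A GNN can deliver $m^i$ in round $i+1$. Each node stores its input and the multisets it has received. From the states of $u$ and $p$, the messages in both directions are recomputed by induction on $i$, each time deleting the reverse message from the stored multiset. In particular, on a tree, sums over a ball of radius $r$ take $r$ rounds.

### A.2 Proof of Proposition 3.2

Let $r=L-k$, which is at least $1$ for large $C$. The first $k$ rounds compute $Y$ from $X_1$. In the remaining rounds, node $v$ computes $h=Y_v\sum_{u\sim v}Y_u$ and

$$U_v=\sum_{u\in B_r(v)}(Y_u-\bar Y)X_{2,u},$$

where $\bar Y$ is the mean label on the ball $B_r(v)$. It outputs $Y_v\operatorname{sign}(\alpha_hU_v)$.

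The shift $\mu^e$ cancels, so $U_v\sim\mathcal N(\alpha_hV,V)$. If the ball has $n_\pm$ nodes of each class, then

$$V=\frac{4n_+n_-}{n_++n_-}\ge2\min(n_+,n_-).$$

Since $h<d$, every node of $B_{r-1}(v)$ is within distance one of both classes. Hence $\min(n_+,n_-)\ge q^{r-1}/(d+1)$. The error probability is at most $\exp(-\alpha_h^2q^{r-1}/(d+1))$, which is at most $N^{-2}$ for large $C$. A union bound gives the training claim. Under reversal the mean of $U_v$ changes sign, so the output is $-Y_v$ with probability at least $1-N^{-2}$. ∎

### A.3 Proof of Proposition 3.3

**Lemma A.1.** *Let the maximum degree be at most $d$, with $N\ge N_0(d)$ and $q^L\le\ln^2N$. Fix $Y$ and $X_1$, and let $X_2$ have independent coordinates. Fix at most $e^{\sqrt N}$ depth-$L$ GNNs. With probability at least $1-1/N$, each of them whose expected error $\varepsilon$ is at least $N^{-1/4}$ has training error greater than $\varepsilon/2$.*

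*Proof.* We use the coloring method of Janson (2004). Greedily partition the nodes into $\chi\le d^{2L+1}$ sets $V_i$, so that nodes in the same set are more than $2L$ apart. Since $d\le q^2$, we have $\chi\le d\ln^8N$. The error indicators $I_v$ are independent within each set. By Hölder's inequality,

$$\mathbb E\,e^{-\sum_vI_v/\chi}\le\prod_i\Big(\mathbb E\,e^{-\sum_{v\in V_i}I_v}\Big)^{1/\chi}\le e^{-(1-1/e)N\varepsilon/\chi}.$$

Markov's inequality gives $\Pr[\sum_vI_v\le N\varepsilon/2]\le e^{-N\varepsilon/(8\chi)}$. The union bound is at most $\exp(\sqrt N-N^{3/4}/(8d\ln^8N))$, which is at most $1/N$ for large $N$. ∎

On the event of the lemma, every CIA solution has expected error below $N^{-1/4}$ under the training law. Let $\varepsilon_v$ and $\varepsilon'_v$ be its error probabilities at $v$ under the means $\nu$ and $\nu'$.

A ball of radius $L$ has at most $3q^L$ nodes. The likelihood ratio of the two Gaussian laws on this ball therefore has second moment at most $\exp(3B^2q^L)\le N^{1/8}$. Cauchy–Schwarz gives $\varepsilon_v'\le N^{1/16}\sqrt{\varepsilon_v}$. By concavity, the average over $v$ is at most $N^{1/16}N^{-1/8}=N^{-1/16}$. ∎

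### A.4 Growth of the Disagreement Between Two Labelings

In Appendices A.4 to A.6, write $\gamma=\gamma_h$. Consider a ball of radius $R$ in the $d$-regular tree, rooted at $v$. A node is *internal* if its depth is less than $R$, and a *leaf* otherwise. A labeling $y$ is *$h$-valid* if $\sum_{w\sim u}y_w=hy_u$ at every internal node $u$.

For two $h$-valid labelings $y,y'$, put $D=(y-y')/2$, and call $u$ *flipped* if $D_u\ne0$. Give each non-root node $u$, with parent $p$, the weight

$$W(u)=\begin{cases}0&\text{if neither $p$ nor $u$ is flipped},\\ \gamma+1&\text{if only $p$ is flipped},\\ \gamma(\gamma+1)&\text{if only $u$ is flipped},\\ \gamma^2+1&\text{if both are flipped}.\end{cases}$$

**Lemma A.2.** *(i) The children of any internal non-root node $u$ have total weight at least $\gamma W(u)$.*

*(ii) There are $h$-valid labelings with $y_v=1$ and $y'_v=-1$ that differ on at most $3d\gamma^R$ nodes.*

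*Proof.* Multiplying both labelings by $(-1)^{\text{depth}}$ changes $h$ to $-h$ and preserves the flipped set. So assume $0\le h\le d$.

(i) The values of $D$ on the $q$ children of $u$ sum to $hD_u-D_p$. Hence the number $i$ of flipped children is at least $|hD_u-D_p|$. There is nothing to prove if $W(u)=0$.

If only $p$ is flipped, then $i\ge1$. The total weight is $i\gamma(\gamma+1)\ge\gamma W(u)$.

If $u$ is flipped, the total weight is

$$i(\gamma^2+1)+(q-i)(\gamma+1)=q(\gamma+1)+i\gamma(\gamma-1),$$

which increases with $i$. There are two cases.

- If $p$ is not flipped, then $i\ge h$. By (2), the value at $i=h$ is $\gamma^2(\gamma+1)=\gamma W(u)$.
- If $p$ is flipped, then $i\ge h-1$. The value at $i=h-1$ is $\gamma^2(\gamma+1)-\gamma(\gamma-1)=\gamma(\gamma^2+1)=\gamma W(u)$.

(ii) We construct labelings with at most $d\gamma^{r-1}$ flipped nodes at each depth $r\ge1$. If $h=d$, then $\gamma=q$ and the two constant labelings work.

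Otherwise $h\le d-2$, and we build both labelings downward. The root needs $(d+h)/2$ positive children under $y$, and $(d-h)/2$ under $y'$. Any other internal node needs $(q+hy_u-y_p)/2$ positive children under $y$, and likewise under $y'$. This number is an integer in $[0,q]$. At each node, choose the two sets of positive children to be nested.

The root then has $h$ flipped children, all with $D=1$. Every other internal node has exactly $|hD_u-D_p|$ flipped children, all with the sign of $hD_u-D_p$. By induction, a flipped child of a flipped node has the same sign of $D$ as its parent, and no such child exists if $h=0$. So in the three cases of (i), $i$ equals $1$, $h$ and $h-1$ respectively, and $i=0$ when $W(u)=0$. Thus (i) is always an equality.

The total weight at depth $1$ is at most $d(\gamma^2+1)$, and each flipped node weighs at least $\gamma^2+1$. So depth $r$ has at most $d\gamma^{r-1}$ flipped nodes. Summing over depths and using $\sqrt2\le\gamma\le q$ gives

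$$1+d\,\frac{\gamma^R-1}{\gamma-1}\le\frac{d\gamma^R}{\gamma-1}\le3d\gamma^R.\qquad∎$$

### A.5 Proof of Theorem 4.1(a)

By the girth condition, each ball of radius $L$ is a tree with an $h$-valid labeling. The labels of a node and its parent determine its number of positive children. So any two valid labelings with the same root label differ by a root-preserving automorphism. A GNN and the noise law are both invariant under such automorphisms. Within one environment, the error probability therefore has a common value $\varepsilon_+$ on positive nodes and $\varepsilon_-$ on negative nodes.

We may compute these values using the labelings of Lemma A.2(ii), with $R=L$. The corresponding Gaussian laws $P,P'$ on the ball satisfy

$$\mathrm{KL}(P\|P')=\tfrac12\|2\alpha_hD\|^2\le6d\alpha_h^2\gamma^L.$$

The inequality of Bretagnolle & Huber (1979) states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Take $E$ to be the event that the output is $-1$, so that the left side is $\varepsilon_++\varepsilon_-$. The classes are balanced, so the expected error is $(\varepsilon_++\varepsilon_-)/2$. ∎

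### A.6 Proof of Theorem 4.1(b)

The *state* of a node $u$ with parent $p$ is $(h,Y_p,Y_u)\in H\times\{\pm1\}^2$.

**Lemma A.3.** *For every $\eta>0$ there are $\ell=\ell(d,H,\alpha,\eta)$ and an estimator $\hat s_u$ of the state of $u$ whose error probability is at most $\eta$, for every state and every $\mu^e$. It uses only the sums $Z_0,\dots,Z_\ell$, where $Z_r$ is the sum of $X_2$ over the $q^r$ nodes that lie $r$ steps below $u$ in the tree.*

*Proof.* Let $S_r$ be the corresponding sum of labels. In state $s=(h,a,b)$, equitability gives

$$S_0=b,\qquad S_1=hb-a,\qquad S_{r+1}=hS_r-qS_{r-1}\quad(r\ge1).$$

Use this recurrence to define $S_r$ for every $s\in H\times\{\pm1\}^2$. Then

$$\sum_{r\ge0}S_rx^r=\frac{b-ax}{1-hx+qx^2}.$$

The variables $z_r=q^{-r/2}Z_r$ are independent Gaussians of unit variance. Their means are $\beta_r(s)+\mu^eq^{r/2}$, where $\beta_r(s)=\alpha_hq^{-r/2}S_r$.

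Let $s'=(h',a',b')\ne s$ and $c\in\mathbb R$. We claim that $\xi_r=\beta_r(s)-\beta_r(s')-cq^{r/2}$ is not square summable. Suppose it is, and consider the rational function

$$\Psi(x)=\sum_r\xi_r(\sqrt q\,x)^r=\alpha_h\frac{b-ax}{1-hx+qx^2}-\alpha_{h'}\frac{b'-a'x}{1-h'x+qx^2}-\frac c{1-qx}.$$

Since $\xi_r\to0$, the series converges for $|x|<q^{-1/2}$. On the boundary circle, $\Psi(\tau x)=o(1/(1-\tau))$ as $\tau\uparrow1$. Hence $\Psi$ has no pole with $|x|\le q^{-1/2}$.

The roots of $1-hx+qx^2$ have product $1/q$, so one of them satisfies $0<|x_0|\le q^{-1/2}<1$. Also $x_0\ne1/q$, because $h\ne d$.

- If $h'\ne h$, then $x_0$ is not a root of $1-h'x+qx^2$, and $b-ax_0\ne0$.
- If $h'=h$, the first two terms combine with numerator $\alpha_h[(b-b')-(a-a')x]$. This is nonzero at $x_0$, because the differences lie in $\{0,\pm2\}$ and are not both zero.

In either case $x_0$ is a pole, which proves the claim.

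It follows that the nondecreasing sequence $\Delta_\ell^2=\min_c\sum_{r\le\ell}\xi_r^2$ tends to infinity. Otherwise the term $r=0$ would keep the minimizers $c$ bounded, and a limit point would contradict the claim.

Now project $(z_r)_{r\le\ell}$ and every candidate $(\beta_r(s))_{r\le\ell}$ onto the orthogonal complement of $(q^{r/2})_{r\le\ell}$. This removes $\mu^e$. Let $\hat s_u$ be the nearest candidate. A given wrong state is at least as near as the true one with probability at most $e^{-\Delta_\ell^2/8}$. There are finitely many pairs of states, so a large $\ell$ suffices. ∎

**The network.** Choose $\eta$ so that

$$2\sqrt\eta\,(d+1)^{2(d+3)}=e^{-2}. \tag{3}$$

Take $\ell$ from Lemma A.3, and set $L_0=\ell+1$ and $R=L-\ell\ge1$. At the root $v$, the network computes $\hat s_u$ for each leaf $u$ of the ball of radius $R$. These estimates use disjoint subtrees, so their errors are independent.

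A *candidate* is a pair $(h',y')$, where $h'\in H$ and $y'$ is $h'$-valid on this ball. Its *cost* is the number of leaves with $(h',y'_p,y'_u)\ne\hat s_u$. The network outputs $+1$ if some candidate of minimum cost has $y'_v=1$, and $-1$ otherwise.

This is a depth-$L$ GNN. The vector $(Z_0,\dots,Z_\ell)$ is an edge message $m^\ell$. The minimum cost is computed by the messages $J_u(h',a,b)=\mathbf 1[(h',a,b)\ne\hat s_u]$ at the leaves and

$$J_u(h',a,b)=\min\Big\{\sum_{w}J_w(h',b,c_w):\ c_w\in\{\pm1\},\ a+\sum_wc_w=h'b\Big\}$$

at internal nodes. Here $w$ ranges over the children of $u$, and $\min\emptyset=\infty$. The root uses the same formula without $a$, in round $\ell+R=L$.

**The error.** If the output is wrong, some candidate $(h',y')$ of minimum cost has $y'_v\ne Y_v$. Among any fixed $n$ leaves, at least half are misestimated with probability at most $(2\sqrt\eta)^n$. Put $n_0=\gamma^{R-1}\ge1$.

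*Case 1: $h'\ne h$.* The candidate's state differs from the true state at all $n=dq^{R-1}\ge n_0$ leaves. It therefore pays for every correctly estimated leaf. Its cost is at most that of $(h,Y)$, so at least half of the leaves are misestimated. By (3), this has probability at most $e^{-2n_0}$.

*Case 2: $h'=h$.* Define weights using the pair $Y,y'$. Let $T$ be the set of non-root nodes $u$ such that $u$ and all its non-root ancestors have positive weight. Since $v$ is flipped, $T$ contains all $d$ nodes of depth $1$. Let $T_r$ be the part of $T$ at depth $r$, and let $n=|T_R|$.

We first show that at least half of $T_R$ is misestimated. Let $y''$ equal $Y$ on $T\cup\{v\}$ and $y'$ elsewhere. Every edge leaving $T\cup\{v\}$ leads to a child of weight zero, so $Y$ and $y'$ agree at both of its ends. Consequently $y''=Y$ on the closed neighborhood of each node in $T\cup\{v\}$, and $y''=y'$ on the closed neighborhood of every other node.

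Thus $y''$ is $h$-valid. Its leaf states are the true ones on $T_R$, and those of $y'$ elsewhere. By minimality, $y'$ costs no more than $Y$ on $T_R$. But the state under $y'$ is wrong at every node of $T_R$. So at least $n/2$ of these nodes are misestimated.

Next we count the possible sets $T$. Every child of positive weight of a node in $T$ is also in $T$. By Lemma A.2(i), the total weight of $T_r$ grows by a factor of at least $\gamma$ per level. Positive weights lie in $[\gamma+1,\gamma(\gamma+1)]$, so

$$|T_r|\le\gamma^{1-(R-r)}n.$$

Taking $r=1$ gives $n\ge d\gamma^{R-2}\ge n_0$. Summing over $r$ gives

$$|T|\le\frac{\gamma^2}{\gamma-1}\,n=\Big(\gamma+1+\frac1{\gamma-1}\Big)n\le(d+3)n.$$

The set $T$ is determined by a depth-first walk of $2|T|$ steps from $v$. Padding the walk with idle steps shows that there are at most $(d+1)^{2(d+3)n}$ such sets with $|T_R|=n$. By (3), Case 2 has probability at most $\sum_{n\ge n_0}e^{-2n}$.

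The two cases together have probability at most

$$\Big(1+\frac1{1-e^{-2}}\Big)e^{-2n_0}\le e^{-n_0}=\exp\left(-\gamma^{L-L_0}\right).\qquad∎$$

### A.7 Proof of Theorem 4.2

Here $\gamma=\min_{h\in H}\gamma_h$ again.

(a) The depth condition gives $\gamma^L\le\gamma^{-C}\ln M$. In particular $\ln M\ge\gamma^C$, so $M$ and $N$ are large when $C$ is. By Theorem 4.1(a), every $g\in\mathcal G$ applied to the spurious feature has expected error at least

$$\frac1{8d}\exp\Big(-6d\max_h\alpha_h^2\,\gamma^{-C}\ln M\Big)\ge M^{-1/4}\ge N^{-1/4}$$

for large $C$. Also $q^L\le\gamma^{2L}\le\ln^2N$, so Lemma A.1 applies. With probability at least $1-1/N$, all these networks have training error greater than $M^{-1/4}/2\ge1/M\ge\delta$. The causal rule has training error at most $\delta$. So the selected pair uses the causal feature.

(b) Take $C\ge L_0+2$. Since $\gamma^2\ge2$, Theorem 4.1(b) bounds the error probability of $F_L$ at each node by $M^{-2}$. This holds under $P_{Y'}$ with labels $Y'$, for both $Y'=Y$ and $Y'=-Y$.

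Making more than $\delta N$ errors means making at least $\max(1,\delta N)=N/M$ errors. By Markov's inequality, this has probability at most $1/M$. Let $Q_{Y'}$ be $P_{Y'}$ conditioned on $F_L$ making at most $\delta N$ errors. The total variation distance between $Q_{Y'}$ and $P_{Y'}$ is at most $1/M$.

Define two worlds, each with causal rule $F_L$, and a reversed test for each:

| | Training law of $(X_1,X_2)$ | Test labels | Test law of $(X_1,X_2)$ |
|---|---|---|---|
| Causal index 1 | $Q_Y\otimes P_Y$ | $Y$ | $Q_Y\otimes P_{-Y}$ |
| Causal index 2 | $P_Y\otimes Q_Y$ | $-Y$ | $P_Y\otimes Q_{-Y}$ |
| Reference | $P_Y\otimes P_Y$ | | $P_Y\otimes P_{-Y}$ |

The graphs, training labels, environment labels, $\alpha$ and $\mu^e$ are the same in both worlds. Each training law and each test law is within $1/M$ of its reference law in total variation.

Under the reference law, the learner names some index with probability at least $1/2$. In the world where that index is spurious, it does so with probability at least $1/2-1/M$.

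Finally, the errors of any test prediction against $Y$ and against $-Y$ sum to $1$. Under the reference law, one of them has expectation at least $1/2$. In the corresponding world, the joint law of the training and test inputs is within $2/M$ of the reference. The expected test error there is at least $1/2-2/M$. ∎
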